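\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\para}[1]{\smallskip\noindent{\sf #1}}
\allowdisplaybreaks

\begin{document}

\title{Multi-kernel Passive Stochastic Gradient Algorithms:\\
Sharp Conditions for Convergence and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the behavior of the multi-kernel passive stochastic gradient algorithm of Krishnamurthy and Yin under every joint scaling of step size $\e\to0$, kernel width $\mu\to0$ and batch size $L\to\infty$. For any sampling law with finite variance, the algorithm follows the gradient flow inside the support of that law. No relation among $\e,\mu,L$ is needed, and the conditions $L\to\infty$ and $\mu\to0$ are both necessary. For smooth problems we obtain the diffusion limit with its exact bias and covariance. In dimension $N$, the classical rate $\sqrt\e$ holds generically if and only if $\mu=O(\e^{1/4})$ and $1/L=O(\e^{N/4})$. This extends and corrects the known rate theorem. When the weights collapse onto one sample, the algorithm needs exponentially (in $N$) fewer gradients than the classical passive algorithm with the same Gaussian or Laplace kernel. Finally, we find the stability threshold of the passive least mean squares (LMS) algorithm for fixed $L$ and $\mu$.
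\end{abstract}

{\em Keywords}. passive stochastic approximation, weak convergence, diffusion limit, nearest neighbor, Poisson process, passive LMS

\section{Introduction}

\IEEEPARstart{A}{n} observer wants to minimize a cost $C$ on $\R^N$. At time $k$ it receives $L$ points $\theta_{k,i}$, drawn from an unknown law $\pi$, and noisy values $Y_{k,i}$ of $\nabla C(\theta_{k,i})$. How large must $L$ be for the observer to do as well as a stochastic gradient algorithm that chooses its own evaluation points?

Krishnamurthy and Yin \cite{KY22} introduced the {\em multi-kernel} passive algorithm
\begin{equation}\label{alg}
\al_{k+1}=\al_k-\e\sum_{i=1}^L\gamma_{k,i}Y_{k,i},\qquad
\gamma_{k,i}=\frac{K((\theta_{k,i}-\al_k)/\mu)}{\sum_{l=1}^LK((\theta_{k,l}-\al_k)/\mu)},
\end{equation}
where $K$ is, for example, a Gaussian or Laplace kernel. Put $\al^\e(t)=\al_k$ for $t\in[\e k,\e k+\e)$. Their main theorem \cite[Theorem 3]{KY22} states that $\al^\e(\cdot)$ converges weakly to the solution of the ordinary differential equation (ODE)
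\begin{equation}\label{ode}
\dot\al(t)=-\nabla C(\al(t)),\qquad \al(0)=\al_0 .
\end{equation}
It assumes that $\pi$ has a density, that the weighted averages in \eqref{alg} converge to posterior means, and that the posterior is asymptotically normal. Their rate theorem \cite[Theorem 7]{KY22} treats the single scaling $\mu=\e$, $L=1/\e$, and assumes that the scaled errors are tight.

\subsection*{Main Idea: The Mean of the Weights}
The importance sampling argument of \cite{KY22} needs many samples within distance $\mu$ of $\al_k$, that is, $L\mu^N\to\infty$. We avoid it. The recursion already averages over time, so a single batch need not concentrate. The drift depends only on the probability measure
\begin{equation}\label{Q}
Q_\al(A)=\E\sum_{i=1}^L\gamma_i1\{\theta_i\in A\},
\end{equation}
where $\gamma_i$ are the weights of a generic batch $\theta_1,\dots,\theta_L$ at a fixed point $\al$. Two facts about $Q_\al$ hold for all $L$ and $\mu$. Its tails are bounded by a term in $L$ alone plus a term in $\mu$ alone. Also, its density with respect to $\pi$ is exactly symmetric about $\al$. The first fact gives the ODE limit, and the second gives the bias.

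\subsection*{Discussion}
(i) Theorem \ref{thm:ode} proves the limit \eqref{ode} without the three assumptions above. It gives a finite sample bound, and its conditions on $L$ and $\mu$ are necessary and sufficient.

(ii) Theorem \ref{thm:rate} gives the diffusion limit for every scaling, and tightness is proved. The critical batch size for the rate $\sqrt\e$ is $\e^{-N/4}$ (Corollary \ref{cor}). Thus $L=1/\e$ is more than is needed for $N\le3$ and too little for $N\ge5$. The covariance in \cite[Theorem 7]{KY22} also needs an additional term.

(iii) The advantage of \eqref{alg} in high dimension was argued in \cite{KY22} informally and by simulation. Theorem \ref{thm:gain} proves it. The saving in samples has order $N^{-1/2}(e/2)^{N}$ for the Laplace kernel and $N^{-1/2}(e/2)^{N/2}$ for the Gaussian kernel. It occurs when $L\mu^N\to0$, and there is no saving when $L\mu^N\to\infty$.

(iv) For passive LMS, Theorem \ref{thm:lms} needs no limit in $\e$, $\mu$ or $L$.

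\subsection*{Examples and Earlier Work}
Passive stochastic approximation goes back to \cite{Rev77,HN87}; constant step sizes are treated in \cite{YY96}. Applications include transfer learning \cite{KY22} and inverse reinforcement learning \cite{KY21}. Finite sample bounds for a single-kernel passive Langevin algorithm are in \cite{SK23}. Minimax rates for passive problems were found in \cite{NPT89,Tsy90,NPT92}, and \cite{AGT24} treats noisy function values with an unknown sampling density. The exponent $2/(N+4)$ that appears below is theirs. None of these works gives the joint asymptotics of \eqref{alg}, for which \cite{KY22} is the best result we know.

Collapse of importance weights is a familiar phenomenon \cite{CD18}. Under collapse, \eqref{alg} is a recursive relative of the bagged nearest neighbor estimator \cite{BCG10,Sam12,DFG24}. For the Euclidean norm, our bias formula then reduces to that of \cite[Theorem 1]{DFG24}. Samworth \cite{Sam12} showed that bagged nearest neighbor weights are nearly optimal for classification in high dimension; Theorem \ref{thm:gain} has a similar flavor. In the opposite regime our formula is the usual Nadaraya--Watson bias.

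\subsection*{Organization}
Sec.~\ref{sec:informal} describes the regimes informally. Sec.~\ref{sec:weak} proves the ODE limit, and Sec.~\ref{sec:rate} the diffusion limit. Sec.~\ref{sec:gain} compares \eqref{alg} with the classical passive algorithm. Sec.~\ref{sec:lms} treats passive LMS.

\section{Informal Convergence Analysis}\label{sec:informal}
This section is motivation only. Let $\pi_*$ be the sampling density at a minimizer $\al^*$. About $\lambda_\e=L\pi_*\mu^N$ points of a batch lie within distance $\mu$ of $\al^*$.

If $\lambda_\e$ is large, these points share the weight, and the variance of independent noise is divided by about $\lambda_\e$. If $\lambda_\e$ is small, almost all the weight goes to the nearest point, at distance about $L^{-1/N}$. The update is still useful, but there is no variance reduction. In between, the weights live on a Poisson cloud. So the effective width $h$ and the variance factor $v$ satisfy
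\[
h\asymp\mu+L^{-1/N},\qquad v\asymp(1+L\mu^N)^{-1}.
\]
Symmetry cancels the bias of order $h$. With independent noise the error should therefore be of order $h^2+\sqrt{\e v}$.

Small $\lambda_\e$ is the case met in practice. The experiments with normal sampling in \cite[Table I]{KY22} have $N=5$, $L=1000$, $\mu=0.2$, and $\lambda_\e<2\times10^{-6}$.

\section{Weak Convergence Analysis for Arbitrary Sampling Laws}\label{sec:weak}

\subsection*{Assumptions}
We write $|\cdot|$ for the Euclidean norm and $'$ for transpose. The kernel uses an arbitrary norm $\|\cdot\|$, with closed balls $B(x,s)$. Positive constants $c$ may change from line to line; outside Sec.~\ref{sec:lms} they do not depend on $\e,\mu,L$. The initial point $\al_0$ is fixed.

\begin{enumerate}[label=(A\arabic*)]
\item $C$ is twice continuously differentiable with bounded Hessian.
\item $K(x)=\psi(\|x\|)$, where $\psi=e^{-\phi}$ and $\phi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing with $\phi(0)=0$.
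\item The $\theta_{k,i}$ are i.i.d.\ with law $\pi$, and $\int|\theta|^2d\pi<\infty$.
\item $Y_{k,i}=\nabla C(\theta_{k,i})+\bar\xi_k+\eta(\theta_{k,i},Z_k,U_{k,i})$. Here $\{Z_k\}_{k\in\mathbb Z}$ is stationary and $\varphi$-mixing with $\sum_k\varphi_k^{1/2}<\infty$, the $U_{k,i}$ are i.i.d.\ copies of $U$, and the families $\theta,Z,U$ are independent. The common noise $\bar\xi_k=\bar\xi(Z_k)$ is centered and square integrable. The individual noise satisfies $\E|\eta(0,Z_0,U)|^2<\infty$ and, for all $\theta,\tilde\theta,z$,
\[
\E\,\eta(\theta,z,U)=0,\qquad \E|\eta(\theta,z,U)-\eta(\tilde\theta,z,U)|^2\le c|\theta-\tilde\theta|^2 .
\]
\end{enumerate}

\subsubsection*{Discussion of Assumptions}
(A2) covers both kernels used in \cite{KY22}. It implies that $\psi$ decays at least exponentially and that
\begin{equation}\label{sub}
\psi(s+t)\le\psi(s)\psi(t).
\end{equation}
(A3) allows atoms and singular laws. (A4) is a concrete form of the noise model of \cite{KY22}: noise is conditionally independent within a batch, and its conditional mean $\bar\xi_k$ is mixing in time. We also let the noise depend on $\theta$, as it does for LMS.

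Let $\F_k$ be generated by all variables with time index less than $k$, and let $\F_k^+=\F_k\vee\sigma(Z_k)$. We use Gordin's decomposition \cite{Gor69}. The covariance inequality for $\varphi$-mixing sequences bounds the $L^2$ norm of $\E(\bar\xi_{k+j}|\F_k)$ by $c\varphi_{j+1}^{1/2}$. Hence $g_k=\sum_{j\ge k}\E(\bar\xi_j|\F_k)$ is stationary and square integrable, and
\begin{equation}\label{gordin}
\bar\xi_k=d_k+g_k-g_{k+1},
\end{equation}
where $d_k$ is stationary, ergodic and $\F_k^+$-measurable with $\E(d_k|\F_k)=0$. By Doob's inequality,
\begin{equation}\label{max}
\E\max_{m\le n}\Big|\sum_{k=j}^{j+m-1}\bar\xi_k\Big|^2\le cn .
\end{equation}
We put $\Sigma=\E d_0d_0'=\sum_{j\in\mathbb Z}\E\bar\xi_0\bar\xi_j'$.

\subsection{Convergence to the ODE}
For a compact set $\Theta\subset\supp\pi$ define $p(s)=\inf_{x\in\Theta}\pi(B(x,s))$. Covering $\Theta$ by finitely many balls of radius $s/2$ centered in $\Theta$ shows that $p(s)>0$ for $s>0$. Set
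\begin{equation}\label{rho}
\rho^2=\int_0^\infty s\,\min\Big\{1,\ (1-p(s))^L+\frac{2\psi(s/\mu)}{p(s)}\Big\}\,ds .
\end{equation}

\begin{theorem}\label{thm:ode}
Assume (A1)--(A4), and suppose that the solution of \eqref{ode} stays in $\Theta$ on $[0,T]$.
\begin{enumerate}
\item For all $\e\le1$, $\mu>0$ and $L\ge1$,
\[
\E\sup_{t\le T}|\al^\e(t)-\al(t)|^2\le c\,(\e+\rho^2).
\]
\item The right side tends to zero whenever $\e\to0$, $\mu\to0$ and $L\to\infty$, at any relative speeds. If $p(s)\ge cs^d$ for $s\le1$ and some $d>0$, then $\rho\le c(L^{-1/d}+\mu\log(1/\mu))$ for $\mu\le1/2$.
\item Conversely, suppose that $\pi$ is not a point mass, and that $L$ or $1/\mu$ stays bounded along a sequence $\e\to0$. Then for each $\al_0\in\supp\pi$ there is a cost satisfying (A1), with $\al(t)\equiv\al_0$, for which $\al^\e(1)$ does not converge to $\al_0$ in probability, even without noise. \qed
\end{enumerate}
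\end{theorem}

{\em Remark}. The support condition is unavoidable. If the trajectory leaves $\supp\pi$, one can change it by modifying $C$ off the support, and the data stay the same.

\subsection{Localization of the Weights}
\begin{lemma}\label{lem:loc}
Let $s,t>0$ and $P=\pi(B(\al,s))>0$. For every Borel set $A$ disjoint from $B(\al,s+t)$,
\[
Q_\al(A)\le(1-P)^L+2\psi(t/\mu)\,\pi(A)/P .
\]
\end{lemma}

\para{Proof.} Let $m$ be the number of samples in $B(\al,s)$. The event $m=0$ contributes at most $(1-P)^L$ to \eqref{Q}. If $m\ge1$ and $\theta_i\in A$, then by \eqref{sub},
\[
\gamma_i\le\frac{\psi((s+t)/\mu)}{m\,\psi(s/\mu)}\le\frac{2\psi(t/\mu)}{m+1}.
\]
Given $\theta_i\in A$, the count $m$ is binomial with parameters $L-1$ and $P$. So the conditional mean of $1/(m+1)$ is $(1-(1-P)^L)/(LP)\le1/(LP)$. Sum over $i$. \qed

\subsection{Proof of Theorem \ref{thm:ode}}
\para{Part 1.} Let $x\in\Theta$, $\al\in\R^N$ and $\Delta=\|\al-x\|$. Since $B(\al,\Delta+s)\supset B(x,s)$, Lemma \ref{lem:loc} bounds $Q_\al(\|\theta-\al\|>\Delta+2s)$ by the minimum in \eqref{rho}. Hence $\int(\|\theta-\al\|-\Delta)_+^2\,dQ_\al\le8\rho^2$, and
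\begin{equation}\label{second}
\int\|\theta-x\|^2\,dQ_\al\le8\|\al-x\|^2+16\rho^2 .
\end{equation}
Put $x_k=\al(\e k)$, and write $\eta_{k,i}$ for the individual noise. For $n\le T/\e$,
\[
\al_n-x_n=-\e\sum_{k<n}\sum_i\gamma_{k,i}[\nabla C(\theta_{k,i})-\nabla C(x_k)]
-\e\sum_{k<n}\bar\xi_k-\e\sum_{k<n}\sum_i\gamma_{k,i}\eta_{k,i}+O(\e),
\]
where $O(\e)$ is the deterministic error of a Riemann sum. Let $E_n=\E\max_{k\le n}|\al_k-x_k|^2$. By Jensen's inequality and \eqref{second}, the $k$th term of the first sum has second moment at most $c(E_k+\rho^2)$. The terms of the third sum are martingale differences. By (A4) and \eqref{second}, their second moments are at most $c(1+E_k+\rho^2)$. Apply the Cauchy--Schwarz inequality to the first sum, \eqref{max} to the second, and Doob's inequality to the third. This gives
\[
E_n\le c(\e+\rho^2)+c\,\e\sum_{k<n}E_k .
\]
Gronwall's lemma proves Part 1.

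For later use, the same proof applies from any deterministic time $J$. The ODE is then started at $\al_J$, and all terms are multiplied by the indicator of an $\F_J$-event on which its solution stays in $\Theta$.

\para{Part 2.} The integrand in \eqref{rho} tends to zero pointwise. For $s\ge1$ and $\mu\le1$ it is at most $s(1-p(s))+2s\psi(s)/p(1)$. This is integrable by (A3), because $1-p(s)\le\pi(\|\theta\|>s-\max_{x\in\Theta}\|x\|)$. So $\rho\to0$ by dominated convergence.

If $p(s)\ge cs^d$, the term $(1-p(s))^L$ contributes at most $\int_0^1se^{-cLs^d}ds+c(1-p(1))^{L-1}=O(L^{-2/d})$. For the other term, bound the minimum by $1$ when $s\le c_1\mu\log(1/\mu)$. Beyond that point use $p(s)\ge c\mu^d$ and $\psi(s/\mu)\le\psi(1)^{s/\mu}$. For large $c_1$ the remaining integral is $O(\mu^2)$.

\para{Part 3.} Choose $x\ne\al_0$ in $\supp\pi$ and let $u=(x-\al_0)/|x-\al_0|$. Define $C$ by $\nabla C(\theta)=u\,f(u'(\theta-\al_0))$, where $f(s)=s^2/(1+s^2)$. Then $\al_0$ is stationary, and $u'\nabla C\ge c>0$ on a small ball $A$ around $x$.

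Each noiseless step has direction $-u$ and length at most $\e$. So $|\al_k-\al_0|\le1$ for $k\le1/\e$. Since $\gamma_i\ge K((\theta_i-\al)/\mu)/L$,
\[
Q_\al(A)\ge\max\Big\{\pi(A)^L,\ \pi(A)\inf_{\theta\in A}\psi(\|\theta-\al\|/\mu)\Big\}.
\]
Along the given sequence this is bounded away from zero on $|\al-\al_0|\le1$. Thus $u'(\al_0-\al^\e(1))$ takes values in $[0,1]$, and its mean is bounded away from zero. \qed

\section{Convergence Rate for Every Scaling}\label{sec:rate}

\subsection{Main Results: Diffusion Limit and Critical Batch Size}
We use the following additional assumptions.
\begin{enumerate}[label=(A\arabic*),start=5]
\item The solution of \eqref{ode} stays in $\supp\pi$ and converges to a point $\al^*$ at which $H=\nabla^2C(\al^*)$ is positive definite. Near $\al^*$ the law $\pi$ has a continuous density, also denoted $\pi$, and $\pi_*=\pi(\al^*)>0$.
\item Near $\al^*$, the cost has three continuous derivatives and the density has one.
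\end{enumerate}

Let $L\to\infty$ and $\mu\to0$ as $\e\to0$. Passing to a subsequence, we may suppose that
\[
\lambda_\e=L\pi_*\mu^N\to\lambda\in[0,\infty].
\]
Let $\mathcal P$ be a Poisson process of unit intensity on $\R^N$. For $0<\lambda<\infty$, give its points weights $\gamma_x$ proportional to $K(x/\lambda^{1/N})$ and summing to one. For $\lambda=0$, give weight one to the point of least norm. Put
\[
V(\lambda)=\E\sum_{x\in\mathcal P}\gamma_x^2,\qquad M(\lambda)=\E\sum_{x\in\mathcal P}\gamma_x\|x\|^2 .
\]
Let $\omega$ be the volume of $B(0,1)$. Since $\omega\min_{x\in\mathcal P}\|x\|^N$ is standard exponential, $M(0)=\Gamma(1+2/N)\,\omega^{-2/N}$; also $V(0)=1$. Define the variance factor $v$ and the effective width $h$ by
\begin{align}
v&=V(\lambda), & h^2&=(L\pi_*)^{-2/N}M(\lambda), &&\text{if }\lambda<\infty,\label{vh1}\\
v&=\frac{\int K^2}{\lambda_\e(\int K)^2}, & h^2&=\mu^2\,\frac{\int\|x\|^2K}{\int K}, &&\text{if }\lambda=\infty.\label{vh2}
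\end{align}
Let $\Omega=\E[XX'/\|X\|^2]$ with $X$ uniform on $B(0,1)$. For the Euclidean norm, $\Omega=I/N$. The individual noise covariance and the bias vector are
\[
S=\E\,\eta(\al^*,Z_0,U)\eta(\al^*,Z_0,U)',\qquad
\beta=H\Omega\nabla\log\pi(\al^*)+\tfrac12\nabla\big[\tr(\Omega\nabla^2C)\big](\al^*).
\]

Let $r=r_\e\to0$ be a scale for which the finite limits
\begin{equation}\label{scale}
h^2/r\to a,\qquad \e v/r^2\to a_1,\qquad \e/r^2\to a_0
\end{equation}
exist. If $\bar\xi\equiv0$, we drop the last condition and put $a_0=0$. Along a subsequence one can always take $r=h^2+\sqrt\e$, or $r=h^2+\sqrt{\e v}$ when $\bar\xi\equiv0$. We observe the algorithm after a time $t_\e$ satisfying
\begin{equation}\label{time}
t_\e/\log(1/r)\to\infty,\qquad t_\e r^2\to0 .
\end{equation}

\begin{theorem}\label{thm:rate}
Assume (A1)--(A6), \eqref{scale} and \eqref{time}. Then $u^\e(t)=(\al^\e(t_\e+t)-\al^*)/r$ converges weakly in $D([0,\infty);\R^N)$ to the stationary solution of
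\begin{equation}\label{sde}
du=-(Hu+a\beta)\,dt+(a_0\Sigma+a_1S)^{1/2}\,dw,
\end{equation}
where $w$ is a standard Brownian motion. Moreover:
\begin{enumerate}
\item If $h=O(r)$, then (A6) is not needed, and the term $a\beta$ is absent.
\item The condition $t_\e r^2\to0$ is not needed if $\supp\pi=\R^N$, the point $\al^*$ is globally asymptotically stable for \eqref{ode}, and the unscaled iterates are tight over all $k$ and $\e$. \qed
\end{enumerate}
\end{theorem}

The marginal law of the limit is normal with mean $-aH^{-1}\beta$. Its covariance $P$ solves the Liapunov equation
\begin{equation}\label{liap}
HP+PH=a_0\Sigma+a_1S .
\end{equation}

\begin{corollary}\label{cor}
Assume (A1)--(A6), $\beta\ne0$, $S\ne0$, $L\to\infty$ and $\mu\to0$. Let $t_\e$ satisfy \eqref{time} with $r=\mu^2+L^{-2/N}+\sqrt\e$, and put $\tilde u^\e(t)=(\al^\e(t_\e+t)-\al^*)/\sqrt\e$.
\begin{enumerate}
\item $\tilde u^\e(0)$ is tight as $\e\to0$ if and only if $\mu=O(\e^{1/4})$ and $1/L=O(\e^{N/4})$.
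\item $\tilde u^\e$ converges to the stationary solution of $du=-Hu\,dt+\Sigma^{1/2}dw$ if and only if $\mu=o(\e^{1/4})$ and $L\mu^N\to\infty$.
\item If $L\e^{N/4}\to\infty$ and $L\mu^N\to0$, the limit is the same with $\Sigma+S$ in place of $\Sigma$.
\end{enumerate}
\end{corollary}

\para{Proof.} Every subsequence has a further subsequence on which $\lambda_\e$ and the ratios in \eqref{scale} converge. On it, $h\asymp\mu+L^{-1/N}$. If $\sqrt\e/r\to0$, then $a>0$ and $a_0=a_1=0$. So $u^\e(0)$ tends to a nonzero constant, and $\tilde u^\e(0)$ is not tight. Otherwise Theorem \ref{thm:rate} applies with the scale $\sqrt\e$. The limit is then centered exactly when $h^2=o(\sqrt\e)$. Its noise covariance is $\Sigma+V(\lambda)S$, with $V(\lambda)>0$, if $\lambda<\infty$, and it is $\Sigma$ if $\lambda=\infty$. All three claims follow. \qed

\smallskip
{\em Remarks}. (i) The limit in Part 3 is that of the ordinary stochastic gradient algorithm which evaluates one gradient at $\al_k$ per step.

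(ii) The equation in Part 2 is the one asserted in \cite[Theorem 7]{KY22} for $\mu=\e$ and $L=1/\e$. For that choice $\lambda_\e=\pi_*\e^{N-1}$, and Theorem \ref{thm:rate} gives the following.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
dimension & scale $r$ & mean of the limit & noise covariance\\ \hline
$N=1$ & $\sqrt\e$ & $0$ & $\Sigma+V(\pi_*)S$\\
$N=2,3$ & $\sqrt\e$ & $0$ & $\Sigma+S$\\
$N=4$ & $\sqrt\e$ & $-M(0)\pi_*^{-1/2}H^{-1}\beta$ & $\Sigma+S$\\
$N\ge5$ & $\e^{2/N}$ & $-M(0)\pi_*^{-2/N}H^{-1}\beta$ & $0$\\ \hline
\end{tabular}
\end{center}
There are two reasons for the difference. The argument in \cite{KY22} checks that the individual noise is centered but omits its quadratic variation. It also uses the importance sampling rate $L^{-1/2}$, which is not uniform in $\mu$. For $N\ge5$ and $\beta\ne0$, the tightness assumed there fails. An example is $C(\theta)=|\theta-\al^*|^2/2$ with $\al^*\ne0$, standard normal $\pi$ and the Gaussian kernel, where $\beta=-\al^*/N$.

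(iii) The memory of \eqref{alg} spans $O(1/\e)$ batches. No estimator based on that many batches has a smaller critical batch size, uniformly over strongly convex costs with bounded third derivatives. This follows from the standard two point argument (cf.\ \cite{NPT89,Tsy90}). Take standard normal noise, and let $\chi$ be smooth and compactly supported, with $\nabla\chi$ equal to a fixed unit vector near $0$. For small $\delta$, adding $\delta^3\chi((\theta-\al^*)/\delta)$ to $|\theta-\al^*|^2/2$ moves the minimizer by $\delta^2$. The Kullback--Leibler divergence between the two laws of $n$ observations is $O(n\delta^{N+4})$. So an error of order $n^{-2/(N+4)}$ is unavoidable. With $n\asymp L/\e$, this is $O(\sqrt\e)$ only if $1/L=O(\e^{N/4})$.

\subsubsection*{Outline of Proof}
Lemma \ref{lem:batch} computes the bias and variance of one update. Proposition \ref{prop} converts such estimates into tightness and a diffusion limit. It is stated for general weights, since Sec.~\ref{sec:gain} uses it again.

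\subsection{Bias and Variance of One Batch}
\begin{lemma}\label{lem:batch}
Assume (A1)--(A3) and (A5). As $(\e,\al)\to(0,\al^*)$ jointly:
\begin{enumerate}[label=(\roman*)]
\item $\int\|\theta-\al\|^4dQ_\al=O(h^4)$;
\item $\int\|\theta-\al\|^2dQ_\al\sim h^2$, \ $\E\sum_i\gamma_i^2\sim v$, \ and $\E\max_i\gamma_i^2=O(v^2)$;
\item $\E\big|\sum_i\gamma_i\nabla C(\theta_i)-\int\nabla C\,dQ_\al\big|^2=O(vh^2)$;
\item $\int\nabla C\,dQ_\al-\nabla C(\al)$ is $o(h)$, and under (A6) it equals $h^2\beta+o(h^2)$.
\end{enumerate}
\end{lemma}

\para{Proof of (i).} Let $\ell=\max\{\mu,L^{-1/N}\}$. We prove the bound $O(\ell^4)$. The next step uses it to show that $M(\lambda)<\infty$, so that $h\asymp\ell$.

For $\al$ near $\al^*$ we have $\pi(B(\al,s))\asymp\min\{s,1\}^N$, uniformly in $s>0$. Let $s_j=2^j\ell$ for $j\ge0$. Lemma \ref{lem:loc} with $s=t=s_j$ gives
\[
Q_\al(2s_j<\|\theta-\al\|\le4s_j)\le\big(1-\pi(B(\al,s_j))\big)^L+c\,\psi(2^j).
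\]
If $s_j\le1$, the first term is at most $\exp(-c2^{jN})$, since $L\ell^N\ge1$. If $s_j>1$, it is $O(s_j^{-6}e^{-cL})$, by Chebyshev's inequality applied to three of the $L$ factors. Multiply by $(4s_j)^4$, sum over $j$, and add $(2\ell)^4$. The total is $O(\ell^4+e^{-cL})=O(\ell^4)$.

\para{Proof of (ii) and (iii) for $\lambda<\infty$.} Put $x_i=(L\pi_*)^{1/N}(\theta_i-\al)$. Then $\gamma_i$ is proportional to $K(x_i/\lambda_\e^{1/N})$, and $\E\sum_i\gamma_i\|x_i\|^4\le c$ by the bound just proved.

Fix $\Lambda\ge1$. Discard the points outside $B(0,\Lambda)$ and renormalize the weights, taking them to be zero if no point remains. The discarded weight has mean at most $c\Lambda^{-4}$, and the weight vector moves in $\ell_1$ by at most twice the discarded weight. Hence $\E\sum\gamma_i^2$ and $\E\sum\gamma_i\|x_i\|^2$ change by at most $c\Lambda^{-2}$.

The number of $x_i$ in $B(0,\Lambda)$ is binomial with mean tending to $\omega\Lambda^N$, and their conditional density tends uniformly to a constant. So these points converge in total variation to $\mathcal P\cap B(0,\Lambda)$. On each configuration with distinct norms, the renormalized weights converge as $\lambda_\e\to\lambda$; for $\lambda=0$ this follows from \eqref{sub}. The two truncated sums are bounded, so their means converge to the corresponding means for $\mathcal P$.

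Now let $\Lambda\to\infty$. The Poisson means tend to $V(\lambda)$ by bounded convergence and to $M(\lambda)$ by monotone convergence, since adding points of larger norm increases the weighted mean of $\|x\|^2$. Thus $M(\lambda)<\infty$, and the first two claims of (ii) hold. Since $v$ is a positive constant, the third claim is trivial, and (iii) follows from (i) and Jensen's inequality.

\para{Proof of (ii) and (iii) for $\lambda=\infty$.} Put $K_i=K((\theta_i-\al)/\mu)\in(0,1]$ and $D=\sum_iK_i$. By continuity of the density and exponential decay of $\psi$, for $j\ge1$ and $m\ge0$,
\begin{equation}\label{mom}
L\,\E K_1^j\|\theta_1-\al\|^m\sim\lambda_\e\mu^m\int\|x\|^mK(x)^j\,dx .
\end{equation}
Chernoff's bound gives $\PP(D<\E D/2)\le e^{-\E D/8}$. Since $\max_i\gamma_i\le\min\{1,1/D\}$, we get $\E\max_i\gamma_i^2=O(\lambda_\e^{-2})=O(v^2)$.

By \eqref{mom} and Chebyshev's inequality, each of $D$, $\sum K_i^2$ and $\sum K_i\|\theta_i-\al\|^2$, divided by its mean, tends to $1$ in probability. Therefore so do $\sum\gamma_i^2/v$ and $\sum\gamma_i\|\theta_i-\al\|^2/h^2$. Both are bounded in $L^2$: the first because $\sum\gamma_i^2\le\max\gamma_i$, and the second by (i). This proves (ii).

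For (iii), let $f=\nabla C-\nabla C(\al)$ and $\bar f=\E K_1f(\theta_1)/\E K_1=O(\mu)$. Then
\[
\sum_i\gamma_if(\theta_i)-\bar f=D^{-1}\sum_iK_i\,(f(\theta_i)-\bar f).
\]
The last sum has independent centered terms and variance $O(\lambda_\e\mu^2)$. So the event $D\ge\E D/2$ contributes $O(\mu^2/\lambda_\e)$ to the second moment. Its complement contributes $O(h^2e^{-\E D/16})$, by (i) and the Cauchy--Schwarz inequality. Both are $O(vh^2)$.

\para{Proof of (iv).} Conditioning on $\theta_1$ in \eqref{Q} shows that
\[
Q_\al(d\theta)=W(\|\theta-\al\|)\,\pi(d\theta),\qquad
W(s)=L\,\E\frac{\psi(s/\mu)}{\psi(s/\mu)+\sum_{l\ge2}K((\theta_l-\al)/\mu)} .
\]
Under (A6), as $(\al,x)\to(\al^*,0)$,
\begin{multline}\label{taylor}
[\nabla C(\al+x)-\nabla C(\al)]\,\pi(\al+x)=\pi(\al)\nabla^2C(\al)x\\
+\pi_*\Big(Hxx'\nabla\log\pi(\al^*)+\tfrac12\nabla^3C(\al^*)[x,x]\Big)+o(\|x\|^2).
\end{multline}
Fix a small $\delta>0$. By (i), the region $\|\theta-\al\|>\delta$ contributes $O(h^4)$ to the bias and to the second moment in (ii). Integrate \eqref{taylor} against $W(\|x\|)\,dx$ over $B(0,\delta)$. The linear term is odd and vanishes exactly. Polar coordinates give $\int xx'W=\Omega\int\|x\|^2W$ over this ball. By (ii), $\pi_*h^{-2}\int\|x\|^2W$ tends to $1$ if we let $(\e,\al)\to(0,\al^*)$ and then $\delta\to0$. This gives $h^2\beta+o(h^2)$.

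Without (A6), the left side of \eqref{taylor} equals the linear term plus $o(\|x\|)$. The same argument then gives $o(h)$. \qed

\subsection{Tightness and Diffusion Limit for General Weights}
Write $e_k=\al_k-\al^*$, and consider an $\F_k$-adapted recursion
\begin{equation}\label{gen}
e_{k+1}=e_k-\e\big[A_\e(\al_k)e_k+b_\e(\al_k)+\bar\xi_k+\zeta_k+\tilde\zeta_k\big],\qquad
\zeta_k=\sum_i\gamma_{k,i}\,\eta(\al^*,Z_k,U_{k,i}).
\end{equation}
Here $A_\e$ and $b_\e$ are deterministic functions. The $\gamma_{k,i}$ are any functions of $\al_k$ and the $k$th batch of points, not necessarily normalized. The term $\tilde\zeta_k$ is $\F_{k+1}$-measurable, with $\E(\tilde\zeta_k|\F_k^+)=0$ and $\E(|\tilde\zeta_k|^2|\F_k^+)\le v\chi_\e(\al_k)$ for a deterministic function $\chi_\e$. Let $q_\e(\al)=\E\sum_i\gamma_i^2$, computed at the point $\al$.

\begin{proposition}\label{prop}
Let the noise be as in (A4), let $H$ be positive definite, and let $r\to0$ satisfy the conditions in \eqref{scale} that define $a_0,a_1$. Suppose that as $(\e,\al)\to(0,\al^*)$,
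\begin{equation}\label{hyp}
A_\e(\al)\to H,\quad \frac{b_\e(\al)}r\to b,\quad \frac{q_\e(\al)}v\to1,\quad \chi_\e(\al)\to0,\quad
\E\Big(\sum_i\gamma_i^2\Big)^2=O(v^2+v^3).
\end{equation}
Then there is $\delta>0$ with the following property. If $J=J_\e$ is deterministic, $\PP(|e_J|\le\delta/4)\to1$, and $t_\e-\e J$ satisfies \eqref{time}, then $u^\e$ converges weakly to the stationary solution of \eqref{sde} with $b$ in place of $a\beta$.
\end{proposition}

\para{Proof. Step 1: tightness.} Let $\kappa$ be the least eigenvalue of $H$. Choose $\delta$ so that, for $|\al-\al^*|\le\delta$ and small $\e$, we have $|A_\e-H|\le\kappa/2$, the functions $b_\e/r$, $q_\e/v$, $\chi_\e$ are bounded, and the last bound in \eqref{hyp} holds. Let $\tau$ be the first $k\ge J$ with $|e_k|>\delta$, except that $\tau=J$ if $|e_J|>\delta/4$. Define
\[
n_k=\bar\xi_k+(\zeta_k+\tilde\zeta_k)1\{k<\tau\},\qquad y_{k+1}=(I-\e H)y_k-\e n_k,\quad y_J=0 .
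\]
Divide time into blocks of $\lceil1/\e\rceil$ steps. By \eqref{max}, Doob's inequality and \eqref{scale}, the largest partial sum of $\e n_k$ within a block has $L^2$ norm at most $cr$. Sum by parts in each eigendirection of $H$. A block lying $l$ blocks before time $k$ then contributes to $|y_k|$ at most $ce^{-\kappa l}$ times its largest partial sum. Hence $\E\max|y_k|^2\le cr^2$, where the maximum is over any one block.

For $J\le k<\tau$, the difference $z_k=e_k-y_k$ satisfies
\begin{equation}\label{z}
|z_{k+1}|\le(1-\e\kappa/2)|z_k|+(\e\kappa/2)(|y_k|+cr).
\end{equation}
Suppose $|e_J|\le\delta/4$ and $\max_{k\le n}|y_k|\le\delta/4$. Then \eqref{z} gives $|e_k|\le\delta/2+cr<\delta$ up to time $\min\{n,\tau\}$, so $\tau>n$. A union bound over blocks, and Minkowski's inequality in \eqref{z}, now give
\begin{equation}\label{tight}
\PP(\tau\le n)\le o(1)+c(1+\e(n-J))r^2,\qquad
\big(\E|e_k|^21\{k<\tau\}\big)^{1/2}\le\delta e^{-\kappa\e(k-J)/2}+cr .
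\end{equation}

Fix $T_0,T>0$. Let $k_0=\lfloor(t_\e-T_0)/\e\rfloor$, and let $\mathcal I$ be the set of integers in $[k_0,(t_\e+T)/\e]$. By \eqref{time} and \eqref{tight}, $\PP(\tau>\max\mathcal I)\to1$. Also, for small $\e$, $\E|e_k/r|^21\{k<\tau\}\le c$ on $\mathcal I$, with $c$ independent of $T_0$ and $T$. In particular $\al_k\to\al^*$ in probability, uniformly in $k\in\mathcal I$.

\para{Step 2: the noise.} We show that $m^\e(t)=(\e/r)\sum_{k=k_0}^{k_0+\lfloor t/\e\rfloor-1}n_k$ converges to a Brownian motion with covariance $a_0\Sigma+a_1S$. We use the martingale invariance principle \cite[Theorem VIII.3.33]{JS03}. It says that the partial sums of a martingale difference array converge to a Brownian motion with covariance $\Xi$ if the conditional Lindeberg condition holds and the summed conditional covariances tend to $t\Xi$ in probability for each $t$.

The contribution of $\tilde\zeta_k$ vanishes by Doob's inequality, because $\E\chi_\e(\al_k)1\{k<\tau\}\to0$ uniformly on $\mathcal I$. By \eqref{gordin} we may replace $\bar\xi_k$ by $d_k$, because $\sqrt\e\max_{\mathcal I}|g_k|\to0$ in probability.

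Suppose first that $\eta(\al^*,\cdot,\cdot)$ is bounded. The alternating sequence $d_k,\ \zeta_k1\{k<\tau\},\ d_{k+1},\dots$ consists of martingale differences for $\F_k\subset\F_k^+\subset\F_{k+1}\subset\cdots$. The terms $(\e/r)d_k$ satisfy the Lindeberg condition by stationarity. By the ergodic theorem their conditional covariances sum to $ta_0\Sigma$ in the limit. The conditional covariances of the other terms sum to
\[
\frac{\e v}{r^2}\cdot\e\sum_k\frac{q_\e(\al_k)}v\,1\{k<\tau\}\,S(Z_k),\qquad S(z)=\E\,\eta(\al^*,z,U)\eta(\al^*,z,U)' .
\]
This tends to $ta_1S$ by Step 1, \eqref{hyp} and the ergodic theorem. Given the weights and $Z_k$, the summands of $\zeta_k$ are independent and centered. So the conditional fourth moment of $\zeta_k$ is at most $c(\sum_i\gamma_{k,i}^2)^2$. The fourth moments of the scaled terms therefore sum to at most $c(\e v/r^2)^2(\e+\e v)\to0$, which gives the Lindeberg condition.

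For unbounded $\eta$, truncate it and recenter it given $z$. By Doob's inequality, the resulting change in $m^\e$ is bounded in $L^2$, uniformly in time and in small $\e$, by a constant times the $L^2$ truncation error. Letting the truncation level tend to infinity proves the claim.

\para{Step 3: the limit.} On $\{\tau>\max\mathcal I\}$, the scaled error $u_k=e_k/r$ obeys
\[
u_{k+1}=(I-\e H)u_k-\e b-(\e/r)n_k-\e f_k,\qquad
f_k=\big[(A_\e(\al_k)-H)u_k+b_\e(\al_k)/r-b\big]1\{k<\tau\}.
\]
By Step 1, \eqref{hyp} and the Cauchy--Schwarz inequality, $\max_{\mathcal I}\E|f_k|\to0$. Write $u_k=(I-\e H)^{k-k_0}u_{k_0}+\hat u_k$. By Gronwall's lemma, $\max_{\mathcal I}|\hat u_k|$ is bounded in probability. So the interpolation of $\hat u_k$ from time $k_0$ satisfies
\[
\hat u(t)=-\int_0^t(H\hat u(s)+b)\,ds-m^\e(t)+o_P(1),
\]
uniformly in $t\le T_0+T$. The solution of this linear equation depends continuously on its forcing term. Hence $\hat u$ converges to the limiting diffusion started at zero. For $\e k\ge t_\e-\e$, the other part of $u_k$ is at most $ce^{-\kappa T_0}|u_{k_0}|$, and $u_{k_0}$ is controlled by Step 1. Letting $T_0\to\infty$ gives the stationary solution. \qed

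\subsection{Proof of Theorem \ref{thm:rate}}
Algorithm \eqref{alg} has the form \eqref{gen} with
\begin{gather*}
A_\e(\al)=\int_0^1\nabla^2C(\al^*+s(\al-\al^*))\,ds,\qquad b_\e(\al)=\int\nabla C\,dQ_\al-\nabla C(\al),\\
\tilde\zeta_k=\sum_i\gamma_{k,i}\nabla C(\theta_{k,i})-\int\nabla C\,dQ_{\al_k}
+\sum_i\gamma_{k,i}\big[\eta_{k,i}-\eta(\al^*,Z_k,U_{k,i})\big].
\end{gather*}
By (A4) and Lemma \ref{lem:batch}, the conditional second moment of the last sum at $\al_k=\al$ is at most
\[
c\,\E\sum_i\gamma_i^2|\theta_i-\al^*|^2\le c\Big(\E\max_i\gamma_i^2\Big)^{1/2}\Big(\int|\theta-\al^*|^4dQ_\al\Big)^{1/2}\le cv(h^2+|\al-\al^*|^2).
\]
With Lemma \ref{lem:batch}(iii), this gives $\chi_\e\to0$. The other conditions in \eqref{hyp} follow from Lemma \ref{lem:batch}(ii) and (iv). We get $b=a\beta$ under (A6), and $b=0$ if $h=O(r)$.

By (A5), choose $T_1$ with $|\al(T_1)-\al^*|\le\delta/8$. Theorem \ref{thm:ode} shows that $J=\lfloor T_1/\e\rfloor$ meets the condition of Proposition \ref{prop}. This proves the main claim and Part 1.

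For Part 2 it suffices to treat subsequences with $t_\e>2/r$, since otherwise \eqref{time} holds. Take $J=\lfloor(t_\e-1/r)/\e\rfloor$. Then $\e J\to\infty$, and $t_\e-\e J$ satisfies \eqref{time}. Given $\iota>0$, choose a ball that contains each iterate with probability at least $1-\iota$. From some time $T_1$ on, the flow keeps this ball within $\delta/8$ of $\al^*$. Apply Theorem \ref{thm:ode} from time $J-\lceil T_1/\e\rceil$. It gives $\liminf\PP(|e_J|\le\delta/4)\ge1-\iota$. Since $\iota$ is arbitrary, Proposition \ref{prop} applies. \qed

\section{Example: Gain over the Classical Algorithm in High Dimension}\label{sec:gain}
Assume in this section (A1)--(A6), $\bar\xi\equiv0$, $\beta\ne0$ and $S\ne0$. The classical passive algorithm with batch size $L\ge1$ and step size $\e/\pi_*$ is the recursion in \eqref{alg} with the weights
\begin{equation}\label{classical}
\gamma_{k,i}=\frac{K((\theta_{k,i}-\al_k)/\mu)}{\lambda_\e\int K}.
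\end{equation}
The factor $1/\pi_*$ gives both algorithms the same linearized ODE. We compare them at equal values of $n=L/\e$, the number of gradients used per unit of ODE time. The criterion is the second moment of the limit law, in the original units. By \eqref{liap} it is
\[
\mathcal E=h^4|H^{-1}\beta|^2+\tfrac12\e v\tr(H^{-1}S).
\]
Define
\[
R(\lambda)=\omega V(\lambda)M(\lambda)^{N/2}\quad(\lambda<\infty),\qquad
R(\infty)=\omega\,\frac{\int K^2}{(\int K)^2}\Big(\frac{\int\|x\|^2K}{\int K}\Big)^{N/2}.
\]

\begin{theorem}\label{thm:gain}
\begin{enumerate}
\item For $\mu\to0$, any $L\ge1$, and $\al_0$ close enough to $\al^*$, the classical algorithm has the limit \eqref{sde} under \eqref{scale} and \eqref{time}, with $v,h$ given by \eqref{vh2}.
\item As $n\to\infty$, the least value of $\mathcal E$ is asymptotic to $c_*(R/n)^{4/(N+4)}$. Here $R=R(\lambda)$ for the multi-kernel algorithm in regime $\lambda$, and $R=R(\infty)$ for the classical algorithm. The constant $c_*$ is the same in all cases. So the value of $n$ needed for a given accuracy is proportional to $R$.
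\item $R(0)=\Gamma(1+2/N)^{N/2}$. For $K(x)=\exp(-\|x\|^\nu)$ with fixed $\nu\ge1$,
\[
R(\infty)=\frac{2^{-N/\nu}}{\Gamma(1+N/\nu)}\Big(\frac{\Gamma((N+2)/\nu)}{\Gamma(N/\nu)}\Big)^{N/2},\qquad
\frac{R(\infty)}{R(0)}\asymp\frac{(e/2)^{N/\nu}}{\sqrt N}\quad\text{as }N\to\infty .
\]
\item For every kernel in (A2) and every $\lambda$, we have $R(\lambda)\ge R_*=\frac{2(N+2)}{N+4}\big(\frac N{N+4}\big)^{N/2}$. Moreover $\lim_{N\to\infty}R(0)/R_*<2.08$.
\end{enumerate}
\end{theorem}

\para{Proof.} 1) We check \eqref{hyp} for the weights \eqref{classical}. Formula \eqref{mom} holds for any $L$. It gives $\E\sum\gamma_i\to1$, $q_\e\sim v$, and
\[
\E\Big(\sum\gamma_i^2\Big)^2\le q_\e^2+\E\sum\gamma_i^4=O(v^2+v^3).
\]
The mean of $\sum\gamma_i\nabla C(\theta_i)$ is $\nabla C(\al)\,\E\sum\gamma_i+\E\sum\gamma_i[\nabla C(\theta_i)-\nabla C(\al)]$. The first term equals $A_\e(\al)(\al-\al^*)$ with $A_\e\to H$. The second is $h^2\beta+o(h^2)$, by the proof of Lemma \ref{lem:batch}(iv) with $W(s)=L\psi(s/\mu)/(\lambda_\e\int K)$. Finally, $\tilde\zeta_k$ is a sum of conditionally independent centered terms. Its variance is at most $c\,\E\sum\gamma_i^2|\theta_i-\al^*|^2\le cv(\mu^2+|\al-\al^*|^2)$. Apply Proposition \ref{prop} with $J=0$.

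2) In each case \eqref{vh1} and \eqref{vh2} give $\e v=R/(\omega\pi_*nh^N)$. Minimize $\mathcal E$ over $h$. The minimizer has $h\asymp n^{-1/(N+4)}$, so $nh^N\to\infty$. It is asymptotically attainable with $\e=L/n\to0$. For $\lambda<\infty$ choose $L$ from \eqref{vh1}; for $\lambda=\infty$ choose $h^{-N}\ll L\ll n$; for the classical algorithm choose $L=1$.

3) The formulas follow from the values of $V(0)$ and $M(0)$, and from polar coordinates. We have $R(0)\to e^{-\gamma_E}$, where $\gamma_E$ is Euler's constant. With $s=N/\nu$, the ratio of gamma functions is $s^{2/\nu}(1+O(1/s))$, so its $(N/2)$th power has order $s^s$. Now apply Stirling's formula to $\Gamma(1+s)$.

4) For $\lambda<\infty$, let $f(x)$ be the expected weight of $x$ in $\mathcal P\cup\{x\}$. The Mecke formula states that $\E\sum_{x\in\mathcal P}F(x,\mathcal P)=\int\E F(x,\mathcal P\cup\{x\})\,dx$ for $F\ge0$. With Jensen's inequality it shows that $f$ is a probability density, $\int\|x\|^2f=M(\lambda)$, and $\int f^2\le V(\lambda)$. For $\lambda=\infty$ take $f=K/\int K$. In both cases
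\[
R(\lambda)\ge\omega\Big(\int f^2\Big)\Big(\int\|x\|^2f\Big)^{N/2}.
\]
The rest is the classical optimality argument for the Epanechnikov kernel \cite{Epa69}. The right side is invariant under dilation of $f$, so assume $\int\|x\|^2f=N/(N+4)$. The density $f_0=\frac{N+2}{2\omega}(1-\|x\|^2)_+$ has the same second moment. Hence
\[
\int ff_0\ge\frac{N+2}{2\omega}\int f\,(1-\|x\|^2)=\frac{2(N+2)}{\omega(N+4)}=\int f_0^2 .
\]
The Cauchy--Schwarz inequality gives $\int f^2\ge\int f_0^2$, which is the bound. Finally $R(0)/R_*\to e^{2-\gamma_E}/2<2.08$. \qed

\smallskip
{\em Remark}. For the Laplace kernel, $R(\infty)/R(0)$ is about $1.7$, $6.6$ and $110$ for $N=5$, $10$ and $20$. The exponential gain is in sample size, for a given kernel, with $\e\to0$ taken before $N\to\infty$. The exponent of $n$ is the same for both algorithms.

\section{Example: Passive LMS for Transfer Learning with Fixed Batch Size}\label{sec:lms}
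In the transfer learning problem of \cite{KY22}, the observer sees LMS gradients and adds a fixed Lagrange multiplier term. The mean gradient is then $\nabla C(\theta)=H(\theta-\al^*)$, where $H$ is the second moment matrix of the regressors, assumed positive definite. For i.i.d.\ data with finite fourth moments, (A4) holds with $Z_k$ constant and $\bar\xi\equiv0$. We assume this form of the cost and noise, together with (A3).

Now keep $\e,\mu,L$ fixed, and use the Gaussian kernel $K(x)=e^{-|x|^2/2}$. The iterates are in general biased, but the weighted {\em sampling points} still locate $\al^*$. Define
\[
\hat\theta_n=\frac1n\sum_{k<n}\sum_{i=1}^L\gamma_{k,i}\theta_{k,i},\qquad
\Delta_L=\min_{|u|=1}\E\max_{i\le L}u'(\theta_i-\al^*).
\]
The condition $\Delta_L>0$ says that $\al^*$ lies in the interior of the expected convex hull of a batch. Constants in this section may depend on $\e,\mu,L$, but not on time.

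\begin{theorem}\label{thm:lms}
\begin{enumerate}
\item If $\Delta_L>0$, then for every $\mu>0$ and every small enough fixed $\e$,
\[
\sup_n\frac1n\sum_{k<n}\E|\al_k|<\infty,\qquad \E|\hat\theta_n-\al^*|^2\le c/n .
\]
\item If $\Delta_L<0$, then for all $\e,\mu>0$, w.p.1, $\liminf|\al_n|/n>0$ and $\liminf|\hat\theta_n-\al^*|\ge|\Delta_L|$.
\end{enumerate}
\end{theorem}

\para{Proof.} Summing \eqref{alg}, as in the analysis of iterate averaging \cite{PJ92}, gives
\begin{equation}\label{tele}
H(\hat\theta_n-\al^*)=\frac{\al_0-\al_n}{\e n}-\frac1n\sum_{k<n}\sum_i\gamma_{k,i}\eta_{k,i}.
\end{equation}
Since $L$ is fixed, the last sum is a martingale whose increments have bounded second moments. So its average has second moment $O(1/n)$ and tends to zero w.p.1.

1) We use the log-partition function of the weights as a Liapunov function:
\[
\Psi(\al)=\tfrac12\E\max_i|\theta_i|^2+\mu^2\,\E\log\sum_{i=1}^L\exp\frac{\al'(\theta_i-\al^*)-|\theta_i|^2/2}{\mu^2}.
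\]
It is convex, and $\Psi(\al)\ge\Delta_L|\al|$. Its gradient is $\E\sum_i\gamma_i(\theta_i-\al^*)$. Its Hessian is $\mu^{-2}$ times the expected weighted covariance of the batch. Both are bounded by (A3). Convexity gives $\al'\nabla\Psi(\al)\ge\Psi(\al)-\Psi(0)$, so $|\nabla\Psi|\ge\Delta_L/2$ outside some ball.

Given $\F_k$, the vector $\sum_i\gamma_{k,i}Y_{k,i}$ has mean $H\nabla\Psi(\al_k)$ and bounded second moment. Write $\Psi_k=\Psi(\al_k)$, and let $\kappa$ be the least eigenvalue of $H$. For a constant $c_0$ independent of $\e$,
\[
\E(\Psi_{k+1}-\Psi_k|\F_k)\le-\e\kappa|\nabla\Psi(\al_k)|^2+c_0\e^2,\qquad
\E\big((\Psi_{k+1}-\Psi_k)^2|\F_k\big)\le c_0\e^2 .
\]
If $\e\le\kappa\Delta_L^2/(8c_0)$, the first bound is at most $-\e\kappa\Delta_L^2/8$ outside the ball. Inside the ball $\Psi$ is bounded. Hence $\E\Psi_{k+1}^2\le\E\Psi_k^2-c_1\E\Psi_k+c_2$ with $c_1>0$. Summing gives $\E|\al_n|^2+\sum_{k<n}\E|\al_k|\le cn$. With \eqref{tele}, this proves both claims.

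2) Let $u$ attain the minimum in the definition of $\Delta_L$. By the strong law of large numbers, w.p.1,
\[
u'(\hat\theta_n-\al^*)\le\frac1n\sum_{k<n}\max_iu'(\theta_{k,i}-\al^*)\to\Delta_L .
\]
Then \eqref{tele} gives $\liminf u'H^{-1}\al_n/n\ge\e|\Delta_L|$. \qed

\smallskip
{\em Remark}. For $\pi=\mathbf N(0,\sigma^2I)$ we have $\Delta_L=\sigma m_L-|\al^*|$, where $m_L\sim\sqrt{2\log L}$ is the expected maximum of $L$ independent standard normal variables. For given $|\al^*|/\sigma$, the required batch size depends on neither $N$ nor $\mu$. For example, $L=2$ suffices when $|\al^*|<0.56\,\sigma$. A parametric rate is natural for a quadratic cost. The point is that the unmodified recursion attains it, with $O(N)$ memory between batches and no matrix inversion.

\section{Discussion}
The multi-kernel algorithm does not rely on accurate importance sampling. It follows the gradient flow as soon as $L\to\infty$ and $\mu\to0$. The product $L\mu^N$ determines its noise covariance, and the effective width $\mu+L^{-1/N}$ determines its bias. Its advantage in high dimension comes from the regime in which the weights select the nearest sample.

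Three questions remain. We have not found the best $\lambda$ for each fixed $N$, although Theorem \ref{thm:gain} shows that $\lambda=0$ is within a bounded factor of it. The boundary case $\Delta_L=0$ of Theorem \ref{thm:lms} is not covered. Finally, our proofs use independent sampling points, and it would be useful to allow points generated by another learning algorithm, as in \cite{KY21,SK23}.

\end{document}
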